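\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\begin{document}

\title{A short proof of the compact counterpart theorem for multi-band uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short proof of the compact multi-band counterpart theorem}
\institute{}
\maketitle

\begin{abstract}
B\"using and D'Andreagiovanni showed that a Linear Program subject to
multi-band uncertainty has a compact linear robust counterpart. Their proof
combines total unimodularity, the Hoffman--Kruskal theorem and strong
duality. In this paper, we prove the same theorem, in full generality,
without any of these results. Starting from a worst-case scenario, we attach
to each band a single number: the largest gain of a chain of reassignments
that starts in that band and ends in a band with room. All the auxiliary
variables of the counterpart are explicit functions of these numbers. The
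same construction also yields, in a few lines, the min-cost flow test for
robustness.
\end{abstract}

\section{Introduction}\label{sec:intro}

The coefficients of an optimization model are often only estimates, and a
solution that is feasible for the estimates may be infeasible for the true
values. Robust Optimization therefore asks for solutions that remain feasible
over a whole set of scenarios \cite{BeElNe09}. This set is usually huge, so
one looks for a \emph{compact} counterpart, that is, an equivalent problem of
polynomial size.

Bertsimas and Sim \cite{BeSi04} obtained such a counterpart for a Linear
Program (LP) in which a limited number of coefficients per constraint may
deviate. B\"using and D'Andreagiovanni \cite{BuDA12} refined the model by
dividing the range of the deviations into several bands, and by bounding from
both sides the number of coefficients in each band. Their main theorem
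\cite[Theorem~1]{BuDA12} states that the counterpart is still a compact LP.

Their proof writes the worst-case deviation as a 0-1 program, shows that its
matrix is totally unimodular, concludes by the Hoffman--Kruskal theorem
\cite{HoKr56} that its relaxation is integral, and applies strong duality to
the relaxation. Their later paper \cite{BuDA13} first fixes the number of
coefficients in each band by a dominance lemma, which gives a smaller
formulation, and then takes the same steps. We know of no published proof
that follows another route. Here we write down the auxiliary variables
directly and check that they work.

Our tool is classical: in a graph without positive cycles, longest paths
define a potential. This idea underlies the optimality conditions for
min-cost flows \cite[Chapter~9]{AhMaOr93}. The closest arguments that we know
are the construction of market-clearing prices for one-to-one assignments, as
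presented by Li and Lin \cite[Section~4]{LiLi19}, and that of envy-free
payments by Halpern and Shah \cite{HaSh19} (see also
\cite[Theorem~2.1]{BrEtAl19}). Inequality \eqref{eq:c} below is obtained
exactly as in these works. The multi-band theorem also needs sign conditions,
which come from the lower and upper bounds. We obtain all of them from one
choice: the paths run in a graph on the bands alone and must end in a band
that can accept a further coefficient. We claim no novelty for the potential
method, only for the resulting proof of the theorem.

\subsubsection*{Contributions and Outline.}
We give:
\begin{enumerate}
\item a self-contained proof of the compact counterpart theorem, which uses
no linear relaxation and no result about polyhedra, duality, matchings or
flows;
\item a short derivation of the separation theorem
\cite[Theorem~2]{BuDA12} from the same construction.
\end{enumerate}

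\noindent
Section~\ref{sec:compact} contains the first proof and
Section~\ref{sec:cuts} the second. No cited result is used in either.

\subsection{Model and Notation}\label{subsec:model}

We work in the model of \cite{BuDA12}. With $I=\{1,\dots,m\}$ and
$J=\{1,\dots,n\}$, $n\ge1$, the uncertain problem is
\[
\max\Big\{\sum_{j\in J}c_jx_j:\ \sum_{j\in J}a_{ij}x_j\le b_i\ \ (i\in I),
\quad x\ge0\Big\}. \tag{LPP}
\]
Each $a_{ij}$ is a nominal value $\bar a_{ij}$ plus a deviation. The bands
are indexed by $K=\{K^-,\dots,0,\dots,K^+\}$ and are delimited by numbers
\[
d_{ij}^{K^-}<\dots<d_{ij}^0=0<\dots<d_{ij}^{K^+}.
\]
Band $K^-$ is the single point $d_{ij}^{K^-}$, and every other band $k$ is
the interval $(d_{ij}^{k-1},d_{ij}^k]$. We are given integers
$0\le l_k\le u_k\le n$ with $u_0=n$ and $\sum_k l_k\le n$. The
\emph{multi-band uncertainty set} $\mathcal S_M$ consists of the matrices in
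which every deviation lies in a band and, in each row, between $l_k$ and
$u_k$ deviations lie in band $k$.

An \emph{assignment} is a map $\sigma:J\to K$. Its \emph{loads} are the
numbers $n_k=|\sigma^{-1}(k)|$, and it is \emph{feasible} if
$l_k\le n_k\le u_k$ for all $k$. A feasible assignment exists: meet the lower
bounds and send the remaining indices to band $0$. For $x\ge0$, the worst
deviation within a band is its right endpoint. The largest total deviation of
constraint $i$ is therefore
\[
DEV_i(x)=\max_{\sigma\text{ feasible}}\ \sum_{j\in J}d_{ij}^{\sigma(j)}x_j .
\]
(The 0-1 program that defines this quantity in \cite{BuDA12} also allows
unassigned indices. Sending them to band $0$ preserves feasibility and value,
so the two definitions agree.) A vector $x\ge0$ is \emph{robust feasible} if
\begin{equation}\label{eq:robust}
\sum_{j\in J}\bar a_{ij}x_j+DEV_i(x)\le b_i
\end{equation}
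for all $i\in I$. The \emph{robust counterpart} of (LPP) maximizes
$\sum_jc_jx_j$ over these vectors.

\section{A Direct Construction of the Compact Counterpart}\label{sec:compact}

Fix a constraint $i$ and a vector $x\ge0$. Write $g_j^k=d_{ij}^kx_j$, so that
$g_j^0=0$, and $g(\sigma)=\sum_jg_j^{\sigma(j)}$. A \emph{certificate} is a
triple $(v,w,z)\in\mathbb R_+^K\times\mathbb R_+^K\times\mathbb R_+^J$ such
that
\begin{equation}\label{eq:cert}
-v^k+w^k+z^j\ge g_j^k\qquad j\in J,\ k\in K .
\end{equation}
Its \emph{value} is $B=-\sum_kl_kv^k+\sum_ku_kw^k+\sum_jz^j$.

\begin{proposition}\label{prop:cert}
Every certificate has value at least $DEV_i(x)$, and some certificate has
value exactly $DEV_i(x)$.
\end{proposition}

\begin{proof}
Let $\sigma$ be a feasible assignment that maximizes $g(\sigma)$, and let
$n_k$ be its loads. For any certificate, summing \eqref{eq:cert} over the
pairs $(j,\sigma(j))$ gives
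\begin{equation}\label{eq:weak}
DEV_i(x)=g(\sigma)\ \le\ \sum_{j\in J}z^j+\sum_{k\in K}n_k(w^k-v^k)\ \le\ B .
\end{equation}
We construct a certificate for which both inequalities are tight. Any band
with $u_k=0$ can be discarded first: no feasible assignment uses it, and
$v^k=0$, $w^k=\max_j|g_j^k|$ satisfy its constraints without affecting $B$.

Call a band $k$ \emph{open} if $n_k<u_k$ or $k=0$ (the bound $u_0=n$ can
never be exceeded). For every $j\in J$ and $k\ne\sigma(j)$, draw an arc from
band $\sigma(j)$ to band $k$ with \emph{gain} $g_j^k-g_j^{\sigma(j)}$. This
arc stands for moving $j$ to band $k$. Paths and cycles are directed and
simple, so their arcs leave distinct bands and move distinct indices. These
moves can thus be made together, and they change $g(\sigma)$ by the sum of
the gains. A cycle changes no load, and a path only shifts one unit of load
from its first band to its last. By the maximality of $\sigma$:
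\begin{itemize}
\item[$(*)$] no cycle has positive gain, and neither has any path from a band
with $n_k>l_k$ to an open band.
\end{itemize}
Allowing the path without arcs, define
\[
p_k=\text{the largest gain of a path from $k$ to an open band.}
\]
Such a path exists, because a band that is not open has $n_k=u_k\ge1$ and
hence an arc to band $0$. We have
\begin{align}
p_k&\ge0 &&\text{if $k$ is open},\label{eq:a}\\
p_k&\le0 &&\text{if $n_k>l_k$},\label{eq:b}\\
g_j^{\sigma(j)}+p_{\sigma(j)}&\ge g_j^k+p_k
&&\text{for all $j\in J$, $k\in K$}.\label{eq:c}
\end{align}
Indeed, the path without arcs gives \eqref{eq:a}, and $(*)$ gives
\eqref{eq:b}. For \eqref{eq:c} with $k\ne\sigma(j)$, follow the arc that
moves $j$ to $k$ and then a best path from $k$, for a total gain of
$g_j^k-g_j^{\sigma(j)}+p_k$. If this walk returns to $\sigma(j)$, delete the
initial cycle, which by $(*)$ does not lower the gain. What remains is a path
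from $\sigma(j)$ to an open band, so its gain is at most $p_{\sigma(j)}$.

Now set
\[
v^k=\max\{p_k,0\},\qquad w^k=\max\{-p_k,0\},\qquad
z^j=g_j^{\sigma(j)}+p_{\sigma(j)} .
\]
Since $v^k-w^k=p_k$, inequality \eqref{eq:c} is precisely \eqref{eq:cert}.
Its case $k=0$ gives $z^j\ge p_0\ge0$, so $(v,w,z)$ is a certificate. Its
case $k=\sigma(j)$ is an equation, so the first inequality in \eqref{eq:weak}
is tight. Finally, $w^k>0$ forces $n_k=u_k$ by \eqref{eq:a}, and $v^k>0$
forces $n_k=l_k$ by \eqref{eq:b}, so the second inequality is tight as well.
\qed
\end{proof}

\noindent
The main theorem follows by taking one certificate for each constraint.

\begin{theorem}[B\"using and D'Andreagiovanni]\label{th:compact}
A vector $x$ is robust feasible for (LPP) with respect to $\mathcal S_M$ if
and only if it extends to a feasible solution $(x,v,w,z)$ of
\begin{align*}
\max\quad&\sum_{j\in J}c_jx_j \tag{RLP}\\
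&\sum_{j\in J}\bar a_{ij}x_j-\sum_{k\in K}l_kv_i^k+\sum_{k\in K}u_kw_i^k
 +\sum_{j\in J}z_i^j\le b_i && i\in I\\
&-v_i^k+w_i^k+z_i^j\ge d_{ij}^kx_j && i\in I,\ j\in J,\ k\in K\\
&x,\,v,\,w,\,z\ge0 .
\end{align*}
Hence the compact Linear Program (RLP) is equivalent to the robust
counterpart.
\end{theorem}

\begin{proof}
For fixed $x\ge0$, the constraints of (RLP) say, separately for each $i$,
that $(v_i,w_i,z_i)$ is a certificate of value at most
$b_i-\sum_j\bar a_{ij}x_j$. By Proposition~\ref{prop:cert}, such a
certificate exists if and only if \eqref{eq:robust} holds. The two problems
have the same objective, which involves only $x$.
\qed
\end{proof}

\noindent
The proof treats one vector $x$ and one constraint at a time. It therefore
applies unchanged when some variables must be integer, and when the bands and
their bounds depend on the constraint.

\begin{remark}
Take $K=\{0,1\}$, $l_0=l_1=0$ and $u_1=\Gamma$ with $1\le\Gamma<n$, and let
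$\sigma$ place the $\Gamma$ largest of the numbers $g_j^1$ in band $1$. Only
band $0$ is open. The construction makes $w^1$ the $\Gamma$-th largest of
these numbers and gives $z^j=\max\{g_j^1-w^1,0\}$. This is the familiar
threshold solution of the Bertsimas--Sim model, so the numbers $-p_k$ can be
read as its multi-band thresholds.
\end{remark}

\section{Robustness Cuts from Min-Cost Flows}\label{sec:cuts}

We now turn to the robustness test of \cite{BuDA12}. Given $x\ge0$ and
$i\in I$, its network has a source $s$, a sink $t$, one vertex for each
$j\in J$ and one for each $k\in K$. The arcs $(s,j)$ and $(j,k)$ carry
between $0$ and $1$ units of flow, and the arc $(k,t)$ carries between $l_k$
and $u_k$ units. The arc $(j,k)$ has cost $-d_{ij}^kx_j$, and all other arcs
have cost $0$. Let $c_i^*(x)$ be the minimum cost of an $(s,t)$-flow of value
$n$.

\begin{theorem}[B\"using and D'Andreagiovanni]\label{th:flow}
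Whether or not flows are required to be integral, $c_i^*(x)=-DEV_i(x)$. Thus
$x$ satisfies \eqref{eq:robust} for constraint $i$ if and only if
$\sum_j\bar a_{ij}x_j-c_i^*(x)\le b_i$.
\end{theorem}

\begin{proof}
Let $\sigma$ attain $DEV_i(x)$. Sending one unit along $s,j,\sigma(j),t$ for
each $j$ gives an integral flow of value $n$ and cost $-DEV_i(x)$.
Conversely, any flow $f$ of value $n$ saturates all the arcs $(s,j)$, so
$\sum_kf_{jk}=1$ and $l_k\le\sum_jf_{jk}\le u_k$. Take a certificate of value
$DEV_i(x)$, multiply \eqref{eq:cert} by $f_{jk}$ and sum:
\[
\sum_{j,k}g_j^kf_{jk}\ \le\ \sum_jz^j+\sum_k(w^k-v^k)\sum_jf_{jk}
\ \le\ B\ =\ DEV_i(x).
\]
So $f$ costs at least $-DEV_i(x)$.
\qed
\end{proof}

\noindent
An integral flow of value $n$ sends the unit of each $j$ to a single band
$\sigma(j)$, and this defines a feasible assignment. If $x$ fails the test,
the assignment given by an integral min-cost flow yields the \emph{robustness
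cut} $\sum_j(\bar a_{ij}+d_{ij}^{\sigma(j)})x_j\le b_i$. Every robust feasible
vector satisfies this inequality, and $x$ violates it.

\section{Conclusions and Future Work}\label{sec:end}

The compact multi-band counterpart rests on a single observation: a
worst-case assignment cannot be made worse by moving coefficients around a
cycle of bands, or along a path that respects the bounds. This observation
replaces total unimodularity, the Hoffman--Kruskal theorem and strong duality
together, and it gives the auxiliary variables explicitly. A natural next
step is to look for equally explicit certificates when the model also bounds
the number of deviations in groups of bands.

\end{document}
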